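# Representations of Non-Negative Kostlan Forms: Likelihood, Degree Bounds and Applications to Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $n\ge3$. Choose a form $F$ of even degree $m\ge4$ in $n+1$ variables from the Kostlan distribution, conditioned to be non-negative. We prove that, for every integer $r\ge m/2$, the probability that $|x|^{2r-m}F$ is a sum of squares is $\exp(-\Theta(m^{n/2+16}r^{-32}))$, with constants depending only on $n$. In particular, in 33 variables the probability that $F$ is a sum of squares stays away from both 0 and 1 as $m\to\infty$. In 34 or more variables it decays like a stretched exponential, and with high probability every denominator in Hilbert's 17th problem for $F$ has degree at least a power of $m$.

Fix $n\ge3$ and an even integer $m\ge4$. Denote by $H$ the space of real forms of degree $m$ in $x=(x_0,\dots,x_n)$. Give $H$ the Bombieri norm $\|\cdot\|$, for which the forms $\sqrt{m!/\alpha!}\,x^\alpha$ are orthonormal. This norm is orthogonally invariant, and $F(y)=\langle F,(x\cdot y)^m\rangle$. The associated standard Gaussian measure $\gamma$ is the Kostlan distribution.

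Let $\Pi\subseteq H$ be the cone of non-negative forms. For an integer $r\ge m/2$, let $\Sigma_r$ be the cone of those $F$ for which $|x|^{2r-m}F$ is a sum of squares. These are the forms certified at order $r$ by the sum of squares hierarchy on the sphere $S^n$. Put
$$\pi(n,m,r)=\gamma(\Sigma_r)/\gamma(\Pi).$$

Hilbert [10] showed that $\Sigma_{m/2}\ne\Pi$. Marshall [11] proved that hessian conditions which hold with probability 1 yield representations of some order; see also [13]. He also asked when the simplest sum of squares bound for a polynomial is finite, and how accurate it is [11, §5]. Blekherman [3] showed that sums of squares are rare, by volume, when the degree is fixed and $n\to\infty$.

For fixed $n$ and $m$, the worst-case error of the hierarchy has order $r^{-4}$ [4]. The closest work to ours is that of Baldi, Kozhasov and Slot [2]. For fixed $n\ge4$ and fixed $m$, they prove $1-\pi=O(r^{-4.66})$. They also announce, with a formally verified proof, that the expected error lies between multiples of $r^{-32}$ and $r^{-32}(\log r)^{O(1)}$. They do not track the dependence on $m$.

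We prove (Theorem 4.1) that, for all even $m\ge4$ and all $r\ge m/2$,
$$c_n\,\frac{m^{n/2+16}}{r^{32}}\ \le\ \log\frac1{\pi(n,m,r)}\ \le\ C_n\,\frac{m^{n/2+16}}{r^{32}}.$$
Take $r=m/2$ and let $m\to\infty$. The Kostlan proportion of sums of squares among non-negative forms then

* tends to 1 if $3\le n\le31$,
* stays in a compact subset of $(0,1)$ if $n=32$,
* equals $\exp(-\Theta(m^{(n-32)/2}))$ if $n\ge33$.

The exponents arise as follows. The sphere consists of about $m^{n/2}$ cells of diameter $m^{-1/2}$. Polynomials of degree $r$ resolve a fraction $\rho=\sqrt m/r$ of this diameter. A representation fails if, at this scale, $F$ resembles a positive quartic in three variables which is not a sum of squares. In one cell this has probability about $\rho^{32}$, where $32=4\cdot1+3\cdot3+2\cdot6+1\cdot10-3$.

Sections 1 and 2 bound the likelihood of all local obstructions. Section 3 glues local presentations, losing only a constant factor in the degree. Section 4 handles the dependence between cells, and Section 5 gives applications.

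We use the resolvent cubic as in [14], the scale decomposition of Fefferman and Phong [8], and kernel inversion as in [7, 15]. Approximation of smooth or analytic sums of squares appears in [1, 17]. Lower bounds from neighbourhoods of quartic zeros appear in [2].

Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $n$ and on parameters already fixed. They never depend on $m$ or $r$.

## 1 Functions of Two Variables

Denote by $\mathcal A_k$ the set of holomorphic functions on the unit ball of $\mathbb C^k$ which are bounded by 1 and non-negative at real points. Denote by $\mathcal Q_k$ the space of real polynomials of degree $\le4$. A subset of $\mathcal A_k$ has *size* $\le\epsilon$ if it meets every coset of $\mathcal Q_k$ in Lebesgue measure $\le\epsilon$. All exceptional sets below are Borel.

Write $|q|_1$ for the sum of the absolute values of the coefficients of $q$. Let $S_K(f;p,\rho)$ be the infimum of $\sum|q_i|_1^2$ over all congruences $f(p+\rho w)\equiv\sum q_i(w)^2$ modulo terms of degree $>K$.

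**Theorem 1.1** *For each $K$ there is $C$ such that, for $0<\rho\le1$, the set of $f\in\mathcal A_2$ satisfying $S_K(f;p,\rho)>C$ at some real $p$ with $|p|\le1/2$ has size $\le C\rho^{36}$.*

In this section we argue with sequences, suppress the index, and pass to subsequences freely. A *family* is a sequence of real holomorphic functions, uniformly bounded on a fixed complex neighbourhood of 0. The subscript $\infty$ denotes the limit.

Consider
$$P=Y^4+a(x)Y^2+b(x)Y+c(x),$$
where $a,b,c$ are families of polynomials of bounded degree. Assume $P\ge0$ for all real $Y$ and all $x$ in a fixed interval about 0. Put $I=a^2+c$. Then $c\ge0$ and $|b|\lesssim I^{3/4}$.

The quadratic $P-(Y^2+\lambda)^2$ has matrix
$$G_\lambda=\begin{pmatrix}a-2\lambda&b/2\\ b/2&c-\lambda^2\end{pmatrix},$$
which is concave in $\lambda$. At a real $x$, write $P=((Y-t)^2+u^2)((Y+t)^2+v^2)$. The roots of the cubic $\det G_\lambda$ are
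$$e_1=-t^2-|uv|\ \le\ e_2=-t^2+|uv|\ \le\ e_3=t^2+(u^2+v^2)/2,$$
and $G_\lambda\succeq0$ for $e_1\le\lambda\le e_2$. Note that $e_2=e_3$ only if $P=(Y^2+u^2)^2$, and $e_1=e_3$ only if $P=Y^4$.

We call $P$ *solvable* if, for each $K$, there is a family $\lambda$ with $G_\lambda\succeq-C|x|^K$ on a fixed interval about 0.

**Lemma 1.2** *Suppose $I_\infty$ has order $2l\le4$ at 0. If $l=2$, suppose the lowest form of $P_\infty$ is not of the type $(Y^2+u^2x^2)^2$. Then some family $\lambda$ satisfies $G_\lambda\succeq0$ on a fixed interval about 0.*

**Proof** The numbers $\kappa_j=\lim_{x\downarrow0}e_{j,\infty}/x^l$ are not all equal. If $l=0$, take $\lambda$ constant when $\kappa_1<\kappa_2$, and $\lambda=(e_1+e_2)/2$ otherwise.

Let $l\ge1$. We may assume $\kappa_2<\kappa_3$. For $l=2$ this is the hypothesis, and for $l=1$ we replace $x$ by $-x$ if necessary. If the discriminant of the cubic vanishes identically along the sequence, its multiple root is a polynomial equal to $e_2$, and we take it for $\lambda$. Otherwise the normalized discriminants converge to a non-zero polynomial.

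The limit cubic has a holomorphic root $e=\kappa_3x^l+\cdots$. Write its other roots as $h\pm\sqrt\Delta$. Fix $\delta$ so small that, on $0<|x|\le3\delta$, the above polynomial has no zero and $|e-h|>|\Delta|^{1/2}$. On $\delta/2\le|x|\le2\delta$ the cubics in the sequence factor correspondingly as
$$2(\lambda-e)\big((\lambda-h)^2-\Delta\big).$$

Here $\Delta$, divided by suitable constants, converges to a function without zeros. It is positive at real points, so its winding number is even, say $2k$. Splitting Laurent series, write
$$\Delta=u^2\Delta_-,\qquad h/u=h_++h_-.$$
The functions $u,1/u,h_+$ are families on the disc, with $u(0)=1$. The functions $x^{-2k}\Delta_-$ and $h_-$ are holomorphic on $\delta/2\le|x|\le\infty$. The first has no zeros, and $h_-(\infty)=0$. Since the limits of $h$ and $\Delta$ are holomorphic on the disc, $h_-\to0$ and $\Delta_-\to\beta^2x^{2k}$. Here $\beta\ge0$, and $\beta=0$ if $k<0$.

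Fix an even $d>\max(k,0)$. We seek $\lambda=u(h_++p)$ with $p$ a polynomial of degree $\le d$. On $[-\delta,\delta]$ the condition $e_1\le\lambda\le e_2$ reads $p^-\le p\le p^+$. Extend the bounds as follows.

* For $x\ge\delta$, and for $x\le-\delta$ if $l=2$, put $p^\pm=h_-\pm\sqrt{\Delta_-}$.
* For $x<-\delta$ and $l=1$, put $p^+=h_--\sqrt{\Delta_-}$ and $p^-=-\infty$. (In this case $e=e_1$ near $-\delta$.)

Divide by $(1+x^2)^{d/2}$. Then $p^+$ is continuous on the circle $\mathbb R\cup\{\infty\}$, and $p^-$ is continuous on this circle or on the arc $[-\delta,+\infty]$. The polynomials $p$ become the trigonometric polynomials of degree $\le d/2$. Choose $p$ minimizing the largest distance $t$ from $p$ to $[p^-,p^+]$ in this normalization.

Comparison with $-\beta(-x)^k$ shows that $t\to0$. Hence $p$ is bounded and $|p_\infty|\le\beta x^k$ for $x>0$. Thus $p_\infty=\beta'x^k$ with $|\beta'|\le\beta$. It follows that $\lambda-e$ has no zeros on the annulus and has winding number $l$. If $l=1$, it is positive at $-\delta$.

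Suppose $t>0$. By Chebyshev's alternation argument there are $d+2$ points, in cyclic order, at which alternately $p>p^+$ and $p<p^-$. Each intervening arc contains a solution of $p=p^+$. Each also contains a solution of $p=p^-$, except possibly, when $l=1$, the arc leaving $[-\delta,+\infty]$ through $\infty$.

These solutions are zeros of $W=\det G_\lambda$ in the disc, or of
$$\Theta=x^{-2d}\big((p-h_-)^2-\Delta_-\big)$$
outside it. Where two solutions coincide the zero is multiple, because the roots of a monic real-rooted polynomial with analytic coefficients are locally Lipschitz (Rellich). This gives at least $2d+3$ zeros.

Now $\Theta\not\equiv0$, since otherwise $p\ge p^-$ everywhere. On the annulus, $W=2(\lambda-e)u^2x^{2d}\Theta$. Apply the argument principle on a circle of radius between $\delta$ and $2\delta$. The zeros of $W$ inside and of $\Theta$ outside number exactly $2d+l\le2d+2$. So $t=0$. ■

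The excluded case needs the following.

**Lemma 1.3** *Suppose $h=\sum_{k=2}^Nh_k$ is non-negative on a circle, where $\deg h_k\le2k$, $|h_k|_1\le\delta\epsilon^{k-2}$ and $\epsilon\le1$. Then $h=\sum\sigma_k$ on the circle, where $\sigma_k$ is a sum of two squares of degree $\le2k$ and $|\sigma_k|_1\le C\delta\epsilon^{k-2}$. For fixed $N$, the constant is uniform over compact sets of circles.*

**Proof** Let $T\ge0$ be a trigonometric polynomial of bounded degree whose coefficients in degrees $>j$ are $O(\delta')$. We claim that some $T'$ of degree $\le j$ satisfies $0\le T'\le T$ and $T-T'=O(\delta')$. The lemma follows by applying this successively for $j=4,6,\dots$, and then using the Fejér–Riesz theorem.

Take a sequence with $|T|_1=1$. We may assume $\delta'\to0$, since otherwise $T'=0$ works. Then $T_\infty$ has some degree $i\le j$. Collecting the complex roots with finite non-zero limits, write $T=T_1U$, where $\deg T_1=i$, $T_1\to T_\infty$ and $U\to1$. Comparing coefficients from the top down shows that those of $U$ in degrees $>j-i$ are $O(\delta')$. Take $T'=T_1(U_{\le j-i}-C\delta')$. ■

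**Lemma 1.4** *Suppose $P_\infty$ has lowest form $(Y^2+u^2x^2)^2$ with $u\ne0$, and let $\rho\to0$. Then either $P(\rho x,Y)$ is solvable, or $I\lesssim\rho^8$ on an interval of length $\rho^2$ whose centre tends to 0.*

**Proof** Scale so that $u=1$. Let $s$ be the minimum of $\max_{j\le3}|I^{(j)}(x)|^{1/(4-j)}$ on a small fixed interval, attained at $x_0$. Then $s,x_0\to0$. If $s\lesssim\rho^2$, the second alternative holds. So assume $s\gg\rho^2$.

The polynomial $P^\sharp=s^{-4}P(x_0+sx,sY)$ converges to a non-negative quartic $Q$ with top form $(x^2+Y^2)^2$. By the minimality of $s$, $Q$ has no real zero of order 4.

*Case 1: $Q$ has finitely many real zeros.* Near each zero $z$, the splitting lemma gives convergent coordinates $(\xi,w)$ in which $P^\sharp=w^2+\varphi(\xi)$. If $\varphi_\infty$ has order $2k_z$, Weierstrass preparation gives $\varphi\gtrsim\prod_{j\le k_z}(\xi-\xi_j)^2$, with real $\xi_j\to0$.

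Call a bounded quadratic $q$ admissible if it lies in each ideal $(w,\prod(\xi-\xi_j))$. This imposes $k=\sum k_z$ linear conditions, which converge when written as divided differences. An admissible $q$ satisfies $q^2\lesssim P^\sharp$ whenever $s|x|$ is below a small constant, since $P^\sharp\gtrsim(x^2+Y^2)^2$ there outside a bounded set.

By Hilbert's theorem $Q=\sum q_i^2$, and each $q_i$ lies in the limit ideals. If $k>0$, the $q_i$ are not all proportional, for otherwise $Q$ would have a zero of order 4. They have no common linear factor either. Hence $k\le4$ by Bézout's theorem. So there is an admissible $q$ with $|q|_1=1$ and no $Y^2$ term.

We may assume $\deg q_\infty=2$. Indeed, if $\deg q_\infty\le1$, Bézout's theorem gives $k\le2$. The limit conditions are then independent on linear polynomials. Thus $xq_\infty$ or $x^2q_\infty$ becomes admissible after a linear correction tending to 0.

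Undoing the scaling, $q$ converges to a non-zero quadratic form $q_2$ divisible by $x$, and $P-\kappa q^2\ge0$ for a small fixed $\kappa>0$. The form $(x^2+Y^2)^2-\kappa q_2^2$ has two distinct irreducible factors. So Lemma 1.2 applies to $P-\kappa q^2$, and the same $\lambda$ works for $P$.

*Case 2: $Q$ has infinitely many real zeros.* Then $Q=(Y^2-g_\infty)^2$, where $g_\infty=\alpha^2-(x-\beta)^2$ and $\alpha>0$. If $|x_0|\lesssim s$, replace $x_0$ by 0; this changes only $\beta$. Write
$$P^\sharp=(Y^2-g)^2+b_1Y+c_1.$$

Put $\epsilon=\Lambda s$, with $\Lambda$ a large constant. For $h=\sum h_{ij}x^iY^j$ define
$$[h]_k=\sum|h_{ij}|\,\epsilon^{-\max(0,\lceil(i+j)/2\rceil-k)}.$$
Then $[hh']_{k+k'}\le[h]_k[h']_{k'}$, and eventually $[g-g_\infty]_1+[b_1Y+c_1]_2\lesssim1/\Lambda$.

Fix a large even $K$ and a small $\eta$, take $\Lambda\ge\eta^{-2}$, and set $X=\sqrt\epsilon\,x$. Let $\mathcal K$ be the compact convex set of polynomials $\mu(x)$ of degree $<K$ with $[\mu]_1\le\eta$. For $\mu\in\mathcal K$ we have
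$$P^\sharp=q^2+2\mu q+h,\qquad q=Y^2-g-\mu,\quad h=\mu^2+b_1Y+c_1.$$
We claim that some $\mu'\in\mathcal K$ satisfies
$$h+2\mu'q\ge-X^K(\epsilon^{-2}+\epsilon^{-1}Y^2)\qquad(|X|\le1).\tag{1.1}$$

The polynomial $g+\mu$ has real zeros $x_1,x_2$ near those of $g_\infty$. Put $g_1=-(x-x_1)(x-x_2)$. Long division gives $g+\mu=g_1U$ with $[U-1]_0\lesssim\eta$. Substitute $Y=\sqrt U\,Y'$. Then $h\ge0$ on the circle $Y'^2=g_1$, and $[h]_2\lesssim\eta^2$.

Truncate $h$ below degree $K$ in $x$ and add $C\eta^2\epsilon^{-2}X^K$. This gives a polynomial $\tilde h$, linear in $Y'$, with the same two properties. By Lemma 1.3,
$$\tilde h=\sum\big(u_i(x)+v_i(x)Y'\big)^2-\Big(\sum v_i^2\Big)q/U,\qquad\Big[\sum v_i^2\Big]_1\lesssim\eta^2.$$
Let $\mu'$ be the truncation of $\sum v_i^2/(2U)$ below degree $K$. Both truncation errors are $O(\eta^2)X^K(\epsilon^{-2}+\epsilon^{-1}Y^2)$. This proves the claim for small $\eta$.

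The relation (1.1) is closed in $(\mu,\mu')$ and convex in $\mu'$. By Kakutani's theorem it has a solution with $\mu'=\mu$. Put $\omega=s/\sqrt\epsilon\gg\rho$. For the quartic $\omega^{-4}P(x_0+\omega X,\omega Y)$ we have found a bounded polynomial $\lambda$ with $G_\lambda\succeq-X^K$ on $[-1,1]$. If $x_0=0$, we are done.

Otherwise $|x_0|\gg s$. On $|x|\le|x_0|/2$ we then have $a\sim2(x-x_0)^2$, $b=o(|x_0|^3)$ and $c\sim(x-x_0)^4$. If $|x_0|\gtrsim\omega$, take $\lambda=0$.

Suppose finally that $t=|x_0|/\omega\to0$. The rescaled quartic has $G_0\succeq t^4/C$ on $|x/\omega|\le t/2$. Construct $\lambda$ with $K+6$ in place of $K$, and replace it by $(1-t^K)\lambda$. By concavity, the new matrix is $\succeq0$ on this interval and $\succeq-C|x/\omega|^K$ outside it. ■

**Proof of Theorem 1.1** Let $f$ be a family in two variables, non-negative on a fixed real neighbourhood of 0, and let $\rho\to0$. We claim that either $S_K(f;0,\rho)$ is bounded, or

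$(*)$ for some $\tau\in[\rho,1]$ and $s=\rho^2/\tau$, we have $f\lesssim\tau^2s^4$ on a rectangle with sides $s$ and $s\sqrt\tau$ whose centre tends to 0.

Let $f_j$ be the homogeneous parts of $f$, and put $M=\max_{j\le5}|f_j|_1\rho^j$. If $M\lesssim\rho^6$, then $(*)$ holds with $\tau=\rho$. Otherwise $f(\rho z)/M$ converges to a non-zero non-negative polynomial of degree $\le5$, hence of degree $\le4$.

If this limit has order 0 at the origin, take a square root. If it has order 2, split off a square, leaving a non-negative family in one variable. Its Taylor polynomial, plus a bounded multiple of a high even power, is non-negative on $\mathbb R$ and so is a sum of squares.

If the limit has order 4, choose $\tau\le1$ with $\tau^2\asymp|f_4|_1$, so that $\tau\gg\rho$. Then $|f_5|_1\lesssim\tau$, since otherwise rescaling by $\tau^2/|f_5|_1$ would give a non-negative limit of degree 5. Thus $\tau^{-6}f(\tau z)$ is a family whose limit has order 4. The claim for this family and $\rho/\tau$ implies the claim for $f$ and $\rho$.

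So assume $f_\infty$ has order 4. After a rotation, Weierstrass preparation gives $f=U\cdot P(x,y-y_0(x))$, with $U$ a positive unit. Truncate $a,b,c$ below a large even degree $K'$ and add $Cx^{K'}(1+Y^2)$. This increases $P$ and does not change it modulo $x^{K'}$.

Apply the preceding scaling argument to $I$. There are three possibilities.

* $I\lesssim\rho^6$ on $[-\rho,\rho]$. Put $\tau=\rho$.
* For some $M\lesssim1$, $I(\rho x)/M$ has a limit of order 0 or 2. Apply Lemma 1.2 to $P(\rho x,M^{1/4}Y)/M$.
* For some $\tau\gg\rho$, $\tau^{-6}I(\tau x)$ has a limit of order 4. Apply Lemma 1.2 or 1.4 to $\tau^{-6}P(\tau x,\tau^{3/2}Y)$ and $\rho/\tau$.

We find that either $P(\rho x,Y)$ is solvable, or $I\lesssim\tau^2s^4$ on an interval of length $s$. The latter gives $(*)$, because $y_0$ stays within $O(s^2)$ of its tangent.

In the solvable case, a Taylor polynomial of $G_\lambda$ plus $Cx^{K'}\mathrm{Id}$ is positive semidefinite on $\mathbb R$. Such a univariate matrix polynomial equals $B^TB$ for a polynomial matrix $B$ [6], which here is necessarily bounded. So $S_K$ is bounded, and the claim is proved.

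Arguing by contradiction, we obtain $C$ such that, for small $\rho$, each $f$ in the theorem satisfies the inequality in $(*)$ with a uniform constant, on a rectangle in the unit ball. We may take $\tau$ dyadic. Shrinking the rectangle, we may take it from a fixed list of $O(s^{-2}\tau^{-1})$ rectangles.

For each rectangle, the relevant part of a coset has measure
$$\lesssim\prod_{i+j\le4}\tau^{2-j/2}s^{4-i-j}=\tau^{20}s^{20}.$$
The total is $\lesssim\sum_\tau s^{18}\tau^{19}=\rho^{36}\sum_\tau\tau\lesssim\rho^{36}$. ■

## 2 Likelihood of Local Presentations

Fix $K$, $R\ge1$, $\zeta\in(0,1]$ and $\theta\in(0,1/2]$. Let $T(w)$ be the Taylor polynomial of degree $2K$ of $f(p+w/R)$. We call $\eta$ a *margin* of $f$ at $p$ if
$$|T+\zeta-\eta-\sigma|_1\le\theta\eta$$
for some sum of squares $\sigma$ of degree $\le2K$. The margins at $p$ form an interval, and each is at most $2(f(p)+\zeta)$.

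A positive function $\eta$ on a metric space is *$J$-tempered* if $\eta(p)\le\eta(x)(2+\operatorname{dist}(x,p))^J$ for all $x,p$. In this section $\operatorname{dist}(x,p)=R|x-p|$.

**Lemma 2.1** *Suppose an interval is assigned to each point of a metric space. Suppose finitely many subsets $B$ carry $J$-tempered selections $\eta_B$ of these intervals, with values in $[\zeta,Z]$. If every ball of radius $D$ lies in some $B$, and $D^J\ge Z/\zeta$, then the whole space carries such a selection.*

**Proof** Choose $B(p)$ containing the ball about $p$, and put $\eta_0(p)=\eta_{B(p)}(p)$. The function
$$\eta(x)=\max\Big(\eta_0(x),\ \sup_p\eta_0(p)(2+\operatorname{dist}(x,p))^{-J}\Big)$$
is $J$-tempered. The term indexed by $p$ is at most $\eta_{B(p)}(x)$ if $x\in B(p)$, and at most $\zeta$ otherwise. So $\eta(x)$ lies between two points of the interval at $x$. ■

**Theorem 2.2** *Let $k\ge3$ and $b\ge1$. There is $J$ such that the following holds for all sufficiently large $K$ and all $\theta\in(0,1/2]$, with $\zeta=R^{-b}$. Outside a set of size $O(R^{-32})$, each $f\in\mathcal A_k$ has a $J$-tempered margin $\eta\ge\zeta$ on the real ball $|p|\le1/2$.*

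**Proof** We may assume $R$ is large. Following [8], put
$$\ell(p)=c_0\max_{j\le3}|\nabla^jf(p)|^{1/(4-j)},$$
with $c_0$ small. Taylor's formula gives $\ell(x)\lesssim\ell(p)+|x-p|$. For each dyadic $\ell$, take a grid whose mesh is a small multiple of $\ell$. At a grid point $p$ with $\ell(p)\lesssim\ell$, the function $g(z)=f(p+\ell z)/(C\ell^4)$ lies in $\mathcal A_k$.

Suppose $\ell(p)\asymp\ell$. Such functions $g$ lie in a compact set whose members have order 0 or 2 at the origin. By the splitting lemma and a finite cover, on a ball of fixed radius $c$ one of the following holds, with $w$ bounded and holomorphic:

* $g=w^2$, and $|g|$ is bounded below;
* $g=w^2+g'(z'/c)$, where $z'$ omits one coordinate and $g'\in\mathcal A_{k-1}$.

Here $g'$ is the critical value of $g$ with respect to the omitted coordinate. Adding a polynomial in $z'$ to $g$ adds the same polynomial to this critical value. By Fubini's theorem, excluding a set of size $\epsilon$ of functions $g'$, at all grid points of scale $\ell$, excludes a set of functions $f$ of size $O(\ell^{d_k}\epsilon)$, where
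$$d_k=\sum_{|\alpha|\le4}(4-|\alpha|)-k.$$
Likewise, the $f$ having $\ell(p)\le\ell$ somewhere form a set of size $O(\ell^{d_k})$. We have $d_3=32$, and $d_k\ge52$ for $k\ge4$.

*The case $k=3$.* Exclude $f$ if $\ell(p)\le\Lambda/R$ somewhere, where $\Lambda$ is a large constant. For each remaining scale put $t=R\ell$. Exclude $g'$ if its infimum on the real ball is less than $t^{-35}$. Exclude it also if $(g'-t^{-35})/2$ lies in the set of Theorem 1.1 for $\rho=t^{-35/36}$. The total size excluded is
$$\lesssim R^{-32}+\sum_\ell\ell^{32}(R\ell)^{-35}\lesssim R^{-32}.$$

For the other $f$, let $\ell\asymp\ell(p)$ and put $\eta_0(p)=C\ell^4t^{-35}\asymp R^{-4}t^{-31}$. Then $T-\eta_0(p)$ is within $O(\ell^4t^{-K/36})$ of a sum of squares. For $K\ge36^2$ and $\Lambda$ large, this error is at most $\theta\eta_0(p)$. So $\eta_0+\zeta$ is a margin. It is tempered with an absolute exponent, since $t(x)\lesssim t(p)+R|x-p|$.

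*The case $k\ge4$.* Exclude $f$ if $\ell(p)\le R^{-2/3}$ somewhere. This set has size $O(R^{-34})$. At each remaining scale and grid point, apply the inductive hypothesis to $g'$, with $R'=c\ell R$, $b'=3b+1$ and $\theta/2$. The size excluded is $\lesssim\sum_\ell\ell^{52}(\ell R)^{-32}\lesssim R^{-32}$.

Let $\eta'$ be the margin obtained for $g'$. Then $C\ell^4(\eta'-R'^{-b'})+\zeta$ is a margin for $f$, since the term $w^2$ contributes an error $O(R'^{-K})\le\theta\zeta/2$. If $g=w^2$, the constant $\zeta$ is a margin. Lemma 2.1, with $D\asymp R^{1/3}$ and $J>3b$, completes the proof. ■

## 3 Degree Bounds on the Sphere

For $p\in S^n$, identify $p^\perp$ with $\mathbb R^n$ and put
$$f_p(z)=F(p+z/\sqrt m),\qquad\|F\|_p=\sup\{|f_p(z)|:z\in\mathbb C^n,\ |z|\le4\}.$$
Let $p_1,\dots,p_N$ be a maximal $1/(10\sqrt m)$-separated subset of $S^n$, so $N\asymp m^{n/2}$. The *cell* $B_i\subseteq S^n$ is the set $|z|\le1/2$ in the chart at $p_i$. A *bump* is a form $(x\cdot p)^{m-4}q^2$, with $p\in S^n$ and $q$ a quadratic form.

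Put $d=\lfloor r/C_1\rfloor$, $R=d/\sqrt m$, $b=2n+50$ and $\zeta=R^{-b}$. We choose $J$ large, then $K$ large, then $\theta$ small and $C_1$ large. We assume throughout that $R$ is large. Since $r\ge m/2$, we have $m\lesssim R^2$.

Let $\mathcal S$ be the convex cone generated by the bumps and by the squares of polynomials of degree $\le2K$. Call $\eta$ a margin of $F$ at $y\in S^n$ if, for some $\sigma_y\in\mathcal S$,
$$|F(x)+\zeta-\eta-\sigma_y(x)|\le\theta\eta\,(1+d|x-y|)^{5K}\quad\text{for all }x\in S^n.\tag{3.1}$$
Let $\mathcal G_i$ be the set of $F\in\Pi$ having a margin $\eta\ge\zeta$ on $B_i$ which is $J$-tempered for the distance $d|x-y|$. This set is convex and closed under the addition of bumps.

**Lemma 3.1** *There is a set $\mathcal E\subseteq\mathcal A_n$ of size $O(R^{-32})$ with the following property. Suppose $F\in\Pi$, $\|F\|\le R^{n+1}$ and $\|F\|_{p_i}\le B$, where $1\le B\lesssim R^{n+1}$. If $f_{p_i}/B\notin\mathcal E$, or if $f_{p_i}\ge B/\sqrt R$ on the real unit ball, then $F\in\mathcal G_i$.*

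**Proof** Apply Theorem 2.2 with $\zeta'=R^{-b-n-2}$ and a small $\theta'$. This gives $\mathcal E$, and a margin $\eta'$ for $f_{p_i}/B$. Under the second hypothesis we take $\eta'=\zeta'$, since the square root is holomorphic on balls of radius $c/\sqrt R$.

On the sphere, $F=e^2f_{p_i}$, where $e=(1+z\cdot z/m)^{-m/4}$. For $y\in B_i$ put
$$\eta(y)=Be(y)^2(\eta'(y)-\zeta')+\zeta.$$
Then $\eta\gtrsim B\eta'$, and $\eta$ is $J$-tempered for $J$ large.

Let $\sum q_j(w)^2$ be the sum of squares belonging to $\eta'(y)$, where $w=R(z(x)-z(y))$. Each $eq_j$ is holomorphic and $O(R^K)$ on a fixed ball in the variable $v=\sqrt m(x-y)$. Replace it by its Taylor polynomial of degree $2K$. Let $\sigma_y$ be $B$ times the sum of the squares of these polynomials.

For small $|v|$, the left side of (3.1) is
$$\lesssim\big((\theta'+1/R)\eta+R^{n+1-K}\big)(1+d|x-y|)^{5K}.$$
For $|v|\gtrsim1$, each term obeys this bound separately. So (3.1) holds. ■

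**Proposition 3.2** *If $F\in\bigcap\mathcal G_i$ and $\|F\|\le R^{n+1}$, then $F+\zeta|x|^m\in\Sigma_r$.*

**Proof** Lemma 2.1 gives a $J$-tempered margin $\eta\ge\zeta$ on $S^n$. Let $k(x\cdot y)$ be a Jackson kernel (a normalized power of a Fejér kernel) of degree $\le d/4$, with
$$\int k^2\,dy=1,\qquad\int k^2(2+d|x-y|)^{2J+10K}dy\lesssim1.$$
Replace the integrals by a positive cubature formula of high degree, with nodes $y_j$ and weights $w_j$. For $\theta$ small, (3.1) gives
$$F+\zeta-\sum_jw_jk(x\cdot y_j)^2\sigma_{y_j}\asymp\eta.$$

Call a quantity negligible if it is smaller than every power of $1/R$. On $[-1,1]$, the monomial $t^j$ is within $2e^{-i^2/2j}$ of a polynomial of degree $\le i$ [12]. Also $\sup\sigma_{y_j}\le R^{O(1)}$, and a bump has integral at least $m^{-C}\sup q^2$. So each $\sigma_{y_j}$ differs negligibly from a sum of squares $\tilde\sigma_j$ of degree $\le d/2$.

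The same approximation shows that the harmonic components of $(x\cdot y)^m$ of degree $>d$ are negligible. By the reproducing property, the sum $F_1$ of the harmonic components of $F$ of degree $>d$ is negligible too. Therefore
$$G=F-F_1+\zeta-\zeta^2-\sum_jw_jk(x\cdot y_j)^2\tilde\sigma_j$$
has degree $\le d$ on $S^n$ and satisfies $G\asymp\eta$.

Norm the polynomials of degree $\le d$ by $\sup|P|/\eta$. Apply Bernstein's inequality along great circles to $P(t)(\sin dt/dt)^J$. This gives $|\nabla P|\lesssim d\eta$ when $P$ has norm 1.

Let $\mathcal T$ be convolution with the square of a Jackson kernel of degree $\le r$ and $\asymp r$. It preserves this space, and $\mathcal T-\mathrm{Id}$ has norm $O(d/r)$. For $C_1$ large, the Neumann series gives $\mathcal T^{-1}G\ge0$. So $G$ is a sum of squares of polynomials of degree $\le r$.

It remains to treat $\zeta^2+F_1$. Let $Z_l$ be the zonal harmonic of degree $l$. Its square has non-negative Gegenbauer coefficients. The top one is at least $m^{-C}$ for $l\le m/2$, because $Z_l$ has leading coefficient $2^l(l+2)^{O(1)}$. Thus convolution with $\sum_{l\le m/2}Z_l^2$ has an inverse of norm $m^{O(1)}$ on $H$. The preimage of $\zeta^2+F_1$ is positive, so $\zeta^2+F_1$ is a sum of squares of degree $\le m$.

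We now have $F+\zeta=\sum q_i^2$ on $S^n$, with $\deg q_i\le r$. Average over $x\mapsto\pm x$ and homogenize. ■

## 4 Likelihood of the Condition $F\in\Sigma_r$

**Theorem 4.1** *For each $n\ge3$ there are $c_n,C_n>0$ such that, for all even $m\ge4$ and all integers $r\ge m/2$,*
$$c_nm^{n/2+16}r^{-32}\le-\log\pi(n,m,r)\le C_nm^{n/2+16}r^{-32}.$$

It suffices to treat large $r/\sqrt m$. Only finitely many pairs $(m,r)$ then remain. For these, $\pi>0$ because $\Sigma_r$ has interior, and $\pi<1$ because $\pi$ increases with $r$.

For a convex set $D$, let $F_D$ be the mean of $\gamma(\cdot\mid D)$. We use Hargé's inequality [9]: for every convex function $\Phi$,
$$\mathbb E[\Phi(F-F_D)\mid D]\le\mathbb E\,\Phi(F).\tag{4.1}$$

**Lemma 4.2**

(i) *$\sum_i\|F\|_{p_i}^2\lesssim\|F\|^2$ for any $c/\sqrt m$-separated points $p_i$, and $\mathbb E\exp(c\|F\|_p^2)\lesssim1$.*

(ii) *$\gamma(\Pi)\ge e^{-CN}$, $\|F_\Pi\|^2\lesssim N$ and $\|F_\Pi\|_p\lesssim1$.*

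(iii) *If $D\subseteq\Pi$ is convex and $\gamma(D)=e^{-L}\gamma(\Pi)$, then $\|F_D-F_\Pi\|^2\le2L$.*

**Proof** (i) The number $\|F\|^2$ is $\dim H\asymp m^n$ times the mean of $|F|^2$ on the complex unit sphere. Apply the sub-mean value inequality on the complex balls $|z|\le5$, which have bounded overlap. The second bound holds because the coefficient of $z^\alpha$ in $f_p$ has variance $\le1/\alpha!$.

(ii) With probability bounded below, the constant term of $f_p$ dominates the others on the unit ball. The covariance $(x\cdot y)^m$ is non-negative. By Slepian's inequality [16], $\gamma(\Pi)$ is therefore at least the product of the probabilities of non-negativity on the cells. Jensen's inequality gives $\|F_\Pi\|^2\le-2\log\gamma(\Pi)$. The last bound follows from (i), since $F_\Pi$ is invariant.

(iii) Put $\Delta=F_D-F_\Pi$. Jensen's inequality and (4.1) give
$$e^{\|\Delta\|^2}\le e^L\,\mathbb E[e^{\langle F-F_\Pi,\Delta\rangle}\mid\Pi]\le e^{L+\|\Delta\|^2/2}.\qquad■$$

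**Lemma 4.3** *Let $D\subseteq\Pi$ be convex and closed under the addition of bumps, with $\gamma(D)\ge e^{-N}\gamma(\Pi)$. Put $A=\|F_D-F_\Pi\|_{p_i}$ and $\delta=\dim\mathcal Q_n$. Then*
$$-\log\gamma(\mathcal G_i\mid D)\lesssim R^{-32}+R^{-2/\delta}A^2.$$

**Proof** Write $p=p_i$ and $\nu=\gamma(\cdot\mid D)$. By (4.1), the event $\|F\|>R^{n+1}/2$ is negligible, and $\nu(\|F\|_p>C+A+t)\lesssim e^{-ct^2}$.

Let $H_p$ be the space of forms with $f_p\in\mathcal Q_n$. On $H_p$ the Bombieri norm is comparable to $|f_p|_1$. Orthogonal projection onto $H_p$ is Taylor truncation.

Suppose $F\in D$ and $B/2\le1+\|F\|_p<B$. Adding to $F$ any sum of bumps centred at $p$ of norm $\le c/B$ keeps it in $D$. It changes the Gaussian density by a bounded factor. These sums fill a subset of $H_p$ of volume $\gtrsim B^{-\delta}$. So the density at $F$ is $\lesssim B^\delta$ times the Gaussian mass of $D\cap\{\|\cdot\|_p\ge B/2-2\}$ in the coset $F+H_p$.

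By Lemma 3.1, for $B\lesssim R^{n+1}$,
$$\nu\big(F\notin\mathcal G_i,\ \|F\|\le R^{n+1},\ B/2\le1+\|F\|_p<B\big)\lesssim B^{2\delta}R^{-32}\,\nu(\|F\|_p\ge B/2-2).$$
Summing over dyadic $B$ gives $\nu(F\notin\mathcal G_i)\lesssim(1+A)^{2\delta}R^{-32}$. This suffices if $A\le R^{1/\delta}$.

If $A>R^{1/\delta}$, at least half of $\nu$ lies where $\|F\|_p\le2A$ and $\|F\|\le R^{n+1}/2$. Translate this set by $3AR^{-1/2}(x\cdot p)^m$. By Lemma 3.1 the image lies in $D\cap\mathcal G_i$. The density is multiplied by at least $\exp(-CA^2R^{-1/2})$. Hence
$$-\log\nu(\mathcal G_i)\lesssim1+A^2R^{-1/2}\lesssim A^2R^{-2/\delta}.\qquad■$$

**Proof of the upper bound in Theorem 4.1** Start with $D=\Pi$, and intersect with the sets $\mathcal G_i$ one at a time. Write $\gamma(D)=e^{-L}\gamma(\Pi)$. When $M$ indices remain, Lemma 4.2 provides one with $A^2\lesssim L/M$. By Lemma 4.3, using it replaces $L$ by at most
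$$L(1+CR^{-2/\delta}/M)+CR^{-32}.$$
Since $\log N\lesssim\log R$, the product of the factors is bounded. So $L\lesssim NR^{-32}$ throughout, and in particular $L\le N$.

From the final set $D$, remove the negligible proportion with $\|F\|>R^{n+1}$, and translate by $\zeta|x|^m$. The image lies in $\Sigma_r$ by Proposition 3.2. We have $\||x|^m\|^2=1/\int(x\cdot y)^mdy\asymp N$. So the translation changes densities by a factor $1+O(R^{-40})$. Thus $-\log\pi\lesssim NR^{-32}$. ■

For the lower bound, put $R=r/\sqrt m$ and $\rho=c_1/R$, with $c_1$ a small constant. Choose new points $p_1,\dots,p_N$ in a fixed small cap, again with $N\asymp m^{n/2}$. We require that, for $i\ne j$, the region $|z|\le2$ of the chart at $p_j$ lies in $\{x\cdot p_i\ge1/2\}$ and in the region $|z|\ge1$ of the chart at $p_i$. For small $m$ take $N=1$.

By [10], there is a quartic $Q_0(w)\asymp(1+|w|^2)^2$ on $\mathbb R^3$ which is not a sum of squares. By separation, there is a signed measure $\mathcal L$ on the unit ball which is non-negative on squares of quadratics, with $\mathcal L(1)>0$ and $\mathcal L(Q_0)=-1$. Fix $\kappa>0$ with $\kappa Q_0\le(1+|w|^2)^2/2$.

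Use coordinates $(z,y)\in\mathbb R^3\times\mathbb R^{n-3}$. Consider the maps $\phi(z,y)=(u+z,\ v+Az+y)$, where the vectors $u,v$ and the matrix $A$ have norm $\le1/10$. Put $\iota(z)=\phi(z,0)$ and
$$\Psi_\phi(f)=\rho^{-4}\mathcal L\big(f(\iota(\rho\,\cdot))\big)+\kappa\sup_{|z|\le1}\frac{f(\iota(z))}{(\rho^2+|z|^2)^2}.$$
Let $\mathcal C_j$ be the set of $F\in\Pi$ such that $\Psi_\phi(f_{p_j})\ge-1$ for all $\phi$.

**Lemma 4.4** *If $F\in\Sigma_r$ and $F\le R$ on $S^n$, then $F\in\mathcal C_j$.*

**Proof** On $S^n$, write $F=|q|^2$, with $q$ a vector of forms of degree $r$. Let $M$ be the supremum in $\Psi_\phi$. A line through $\iota(0)$ in $\iota(\mathbb R^3)$ corresponds to a great circle. Parametrize it by $s$, equal to $\sqrt m$ times arc length. Then $q(s)$ has exponential type $R$, and for real $s$,
$$|q(s)|\lesssim|s+i\rho|^2\,\big|\sqrt R\,s+i(1+\sqrt M)\big|.\tag{4.2}$$
The Phragmén–Lindelöf principle gives $|q(s)|\lesssim(1+\sqrt M)R^{-2}$ for complex $|s|\lesssim1/R$.

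Multiply $q$ by the bounded holomorphic factor which makes $|q|^2=f_{p_j}$. By Cauchy's estimates, on $|z|\le\rho$ the vector $q\circ\iota$ is within $O(c_1(1+\sqrt M)\rho^2)$ of its quadratic Taylor polynomial. Its length there is at most $2\sqrt M\rho^2$. Hence
$$\Psi_\phi\ge-Cc_1(1+M)+\kappa M\ge-1.\qquad■$$

**Lemma 4.5** *If $I$ contains at least half of the indices, then $\gamma(\bigcap_{j\in I}\mathcal C_j)\le e^{-cN\rho^{32}}\gamma(\Pi)$.*

**Proof** Let $D$ be the intersection of $\Pi$ with some of the $\mathcal C_j$, $j\ne i$. We claim that, for each constant $B$,
$$\gamma(D\setminus\mathcal C_i)\gtrsim\rho^{32}\,\gamma(D\cap\{\|F\|_{p_i}\le B\}).\tag{4.3}$$

Fix $F$ in the set on the right, and put $f=f_{p_i}$. Let $T$ be the Taylor polynomial of degree 4 of $f\circ\phi$. Then $f\circ\phi-T\ge-C|(z,y)|^4$ on $\mathbb R^n$. This follows from Taylor's formula near 0, and from $f\ge0$ elsewhere.

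With $\Lambda$ a large constant, define $h\in\mathcal Q_n$ by
$$h\circ\phi=-T+\Lambda\big(\rho^4Q_0(z/\rho)+|y|^2+|y|^4\big)+E.$$
Here $E$ is any quartic whose coefficient of $z^\alpha y^\beta$ is at most $\rho^{\max(0,4-|\alpha|-2|\beta|)}$ in absolute value. Since $|E|\lesssim\rho^4+|z|^4+|y|^2+|y|^4$, we obtain
$$(f+h)\circ\phi\gtrsim\rho^4+|z|^4+|y|^2,\qquad\Psi_\phi(f+h)\le-\Lambda/2+O(1)<-1.\tag{4.4}$$
Regarding $h$ as an element of $H_{p_i}$, we have $F+h\in\Pi\setminus\mathcal C_i$.

Outside the unit ball, $h>0$ and $|\nabla h|\le Ch$, with $C$ independent of $B$ once $\Lambda$ is large. In the chart at $p_j$, the form $h$ is therefore positive on $|z|\le2$, with logarithmic derivative $O(\sqrt m)$. Since $\rho\sqrt m\le2c_1$ and $\mathcal L(1)>0$, adding it increases both terms of every $\Psi_\phi(f_{p_j})$. So $F+h\in D$.

For fixed $\phi$, the polynomials $h$ fill a bounded box of volume $\asymp\rho^{35+5(n-3)}$. Let $u$ and $A$ run through grids of mesh $C\rho$, and $v$ through a grid of mesh $C\rho^2$. The boxes are disjoint, by (4.4) and the bound $(f+h)(\iota(z))\lesssim\rho^4$ for $|z|\le\rho$. There are $\asymp\rho^{-3-5(n-3)}$ of them. So $D\setminus\mathcal C_i$ has Gaussian measure $\gtrsim\rho^{32}$ in the coset $F+H_{p_i}$. Integrating over cosets gives (4.3).

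Now impose the conditions $\mathcal C_j$, $j\in I$, one at a time. We may assume $\gamma(D)\ge e^{-N}\gamma(\Pi)$ at each stage. By Lemma 4.2, $(\sum_j\|F\|_{p_j}^2)^{1/2}$ is $O(1)$-Lipschitz, with mean $O(\sqrt N)$. Gaussian concentration gives $\mathbb E[\sum_j\|F\|_{p_j}^2\mid D]\lesssim N$.

So, while half of $I$ is unused, some unused $i$ has $\gamma(\|F\|_{p_i}\le B\mid D)\ge1/2$, with $B$ a fixed constant. By (4.3), imposing $\mathcal C_i$ multiplies $\gamma(D)$ by at most $1-c\rho^{32}$. ■

**Proof of the lower bound in Theorem 4.1** We may assume $\pi\ge e^{-N}$. The cone $\Sigma_r$ is convex and invariant, so $\|F_{\Sigma_r}\|_p\lesssim1$ by Lemma 4.2. By (4.1), the event $\sup F>R$ has negligible probability given $\Sigma_r$. Lemmas 4.4 and 4.5 now give $-\log\pi\gtrsim NR^{-32}$. ■

*Note.* The theorem concerns the Kostlan measure only, and the case $n=2$ is not treated. For $n=32$ we do not prove that $\pi(n,m,m/2)$ converges.

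## 5 Applications to Denominators and to Optimization

Let $r(F)$ be the least $r\ge m/2$ with $F\in\Sigma_r$. Let $\operatorname{err}_r(F)$ be the difference between $\min_{S^n}F$ and $\sup\{\lambda:F-\lambda|x|^m\in\Sigma_r\}$.

**Corollary 5.1**

(i) *Fix $n\ge33$, and let $F$ have law $\gamma(\cdot\mid\Pi)$. As $m\to\infty$, the ratio $r(F)/m^{(n+32)/64}$ and its inverse are bounded in probability.*

(ii) *Fix $n\ge3$ and an even $m\ge4$. Then $\gamma(r(F)>r\mid\Pi)\asymp r^{-32}$. Under $\gamma$, we also have $\mathbb E\operatorname{err}_r\asymp r^{-32}$. Here the constants may depend on $m$.*

Part (ii) removes the logarithmic factor from [2, Theorem 1.6].

**Proof** Only the last assertion needs proof. Write $F=\xi|x|^m+F_0$, with $F_0\perp|x|^m$. For given $F_0$, the $\xi$ with $F\in\Pi\setminus\Sigma_r$ form an interval of length $\operatorname{err}_r(F_0)$. For $\|F_0\|\le1$ this interval lies in a fixed bounded set, because $|x|^m$ is interior to $\Sigma_{m/2}$ [11, Proposition 5.3]. Since $\operatorname{err}_r$ is homogeneous, $\mathbb E\operatorname{err}_r\asymp\gamma(\Pi\setminus\Sigma_r)$. ■

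The exponential decay in Lemma 4.5 is strong enough to handle denominators which depend on $F$.

**Theorem 5.2** *Fix $n\ge33$, and let $F$ have law $\gamma(\cdot\mid\Pi)$. With probability tending to 1 as $m\to\infty$, every non-zero form $\sigma\ge0$ such that $\sigma F$ is a sum of squares satisfies*
$$\deg\sigma\ge c\,m^{1/2-16/n}(\log m)^{-1/n}.$$

**Proof** Let $D$ be the largest even integer below the stated bound. Multiplying by a power of $|x|^2$, we may assume $\deg\sigma=D$. Normalize $\sigma$ to have mean 1 on $S^n$. Use the points $p_j$ and the sets $\mathcal C_j$ for $r=m$, and write $\sigma(p_j+z/\sqrt m)=\sum s_\alpha z^\alpha$. Call $j$ *regular* if
$$s_0\ge e^{-C_2D}\quad\text{and}\quad|s_\alpha|\le(20n)^{-|\alpha|}s_0\ \text{ for all }\alpha.$$

We first show that half of the indices are regular. We use the Remez inequality [5]: a polynomial of degree $k$ on a sphere is bounded by $C^k$ times its supremum on any set of given positive measure.

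Let $x$ be uniform on a great circle on which $\sigma\not\equiv0$, with unit tangent $\omega$. Each zero $t_i$ of $\sigma(x+t\omega)$ satisfies $|t_i|<\epsilon$ with probability $O(\epsilon)$. Hence $\sum|t_i|^{-1}\le Dm^{4/n}=o(\sqrt m)$ with probability $1-o(1)$.

For most $x$, the Taylor form of degree $k$ is thus bounded by $\sigma(x)(Dm^{4/n})^k$ in half of all directions, for every $k$. By the Remez inequality, $\sigma=(1+o(1))\sigma(x)$ on complex balls of radius $O(1/\sqrt m)$ about $x$. The same inequality gives $\sigma(x)\ge2e^{-C_2D}$ outside a set of small measure, for $C_2$ large. The caps of radius $c/\sqrt m$ about the $p_j$ are disjoint and have total measure $\gtrsim1$. So half of them contain such a point $x$, and the corresponding indices are regular.

Suppose $\sigma F=|q|^2$, $F\le R$ on $S^n$, and $j$ is regular. Then (4.2) holds for $q/\sqrt{s_0}$, with the additional factor $|1-is|^{CD}$. This factor is bounded for $|s|\lesssim1/R$. Also $\sigma/s_0$ has a holomorphic square root on $|z|\le4$, bounded above and below. The proof of Lemma 4.4 therefore gives $F\in\mathcal C_j$, after decreasing $c_1$.

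Regularity is decided by $m^{O(1)}$ affine inequalities in the $O(D^n)$ coefficients of $\sigma$. So at most $\exp(CD^n\log m)$ sets of regular indices occur. By Lemma 4.5, the probability that some $\sigma$ works is at most
$$\exp\big(CD^n\log m-c'm^{(n-32)/2}\big)+\gamma(\sup F>R\mid\Pi).$$
This tends to 0 if $c$ is small. ■

Finally we return to the questions in [11, §5]. For a polynomial $f$ on $\mathbb R^n$, let $f_*=\inf f$, and let $f_{\rm sos}$ be the supremum of the $\lambda$ for which $f-\lambda$ is a sum of squares.

**Corollary 5.3** *Let $f=F(1,x_1,\dots,x_n)$, where $F$ has law $\gamma$ and $m\ge4$ is even.*

(i) *For fixed $n\ge4$, given $f_*>-\infty$, the probability that $f_{\rm sos}>-\infty$ is $\exp(-\Theta(m^{(n-33)/2}))$.*

(ii) *For $3\le n\le31$, given $f\ge0$, the expectation of $\min(1,f_*-f_{\rm sos})$ is $O(m^{(n-32)/2})$.*

**Proof** (i) The top form $f_m$ is a Kostlan form in $n$ variables. By [11, Proposition 5.1], $f_{\rm sos}$ is finite if $f_m$ is interior to the cone of sums of squares, and only if $f_m$ lies in this cone. The same holds for $f_*$ and the non-negative cone. The boundaries have measure zero. So the probability is $\pi(n-1,m,m/2)$.

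(ii) The gap $g=f_*-f_{\rm sos}$ does not depend on the constant term $Z$, which is standard normal. Given the other coefficients, $f\ge0$ means $Z\ge t$ for some $t\ge0$. The polynomial fails to be a sum of squares when $Z<t+g$. The conditional probability of this is at least $\mathbb P(|Z|<g)\ge\frac12\min(1,g)$. So the expectation is at most $2(1-\pi(n,m,m/2))$. ■
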